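# Direct Qini Maximization Can Be Intractable Where the Two-Model Approach Is Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct uplift methods, such as the Revert Label method and Qini maximization, avoid modeling the outcome in each arm. We show that this can turn a polynomial-time problem into an intractable one. Consider balanced trials in dimension $d$, with arbitrary covariates and a halfspace or logistic model in each arm. If the optimal Qini area is at least inverse-polynomial, the Two-Model approach reaches Qini coefficient $1-o(1)$ in polynomial time. If continuous LWE is hard, no polynomial-time learner on reverted labels can guarantee even $1/\mathrm{poly}(d)$ on these trials, whatever model it outputs. Without any hardness assumption, for halfspace arms, methods that only query statistics of one or two reverted rows need $d^{\Omega(d)}$ queries or precision $d^{-\Omega(d)}$. Qini values are such statistics. A superpolynomial query bound persists when treatment changes almost everyone's outcome. All lower bounds are worst-case and use small margins.

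## Outline

1. Problem formulation
2. Current methods
3. Proposed contributions
4. Conclusion

## 1. Problem formulation

### Trials

A *trial* is the law of a row $(X,T,Y)\in\mathbb R^d\times\{0,1\}^2$, where $T$ is a fair coin independent of $X$. Write
$$p_t(x)=P(Y=1\mid X=x,T=t),\qquad u=p_1-p_0 .$$
We call $u$ the uplift and $(p_0+p_1)/2$ the baseline.

A trial is *linear* if $p_t(x)=g(\theta_t\cdot x)$ for $t=0,1$. The link $g$ is either the step $\mathbb 1\{\cdot>0\}$ or the logistic function, and the law $P_X$ is arbitrary. The trial has *size $b$* if the coordinates of $X$ are multiples of $2^{-b}$ and the coordinates of $X,\theta_0,\theta_1$ lie in $[-2^b,2^b]$.

### Qini coefficient [1]

Let $X'$ be an independent copy of $X$, and set $\operatorname{sgn}0=0$. With ties broken at random, the area between the population Qini curve of a score $f$ and the random-targeting line is
$$A(f)=\tfrac14\,\mathbb E\big[(u(X)-u(X'))\operatorname{sgn}(f(X)-f(X'))\big].$$
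Its maximum is $A^*=A(u)=\frac14\mathbb E|u(X)-u(X')|\le\frac14$. The Qini coefficient is $Q(f)=A(f)/A^*$.

We use two elementary facts:
$$A^*-A(f)\le \mathbb E|f(X)-u(X)|, \tag{1}$$
$$\min\{P(u=1),P(u=-1)\}\ge p\ \Longrightarrow\ A^*\ge p/2. \tag{2}$$
For (1), a tied or misordered pair loses at most $\frac12|u(x)-u(x')|$, and for such a pair $|u(x)-u(x')|\le|f(x)-u(x)|+|f(x')-u(x')|$. For (2), use $|u-1|+|u+1|=2$.

### The question

The coefficient $Q$ depends on the trial only through $(P_X,u)$. This suggests that a learner can aim at the uplift and ignore the baseline. We ask whether an *efficient* learner can do so.

[1] Radcliffe, *Using control groups to target on predicted lift*, 2007.

## 2. Current methods

### Two-Model approach [2]

- One model is fitted in each arm, and individuals are ranked by $\hat p_1-\hat p_0$.
- The usual objection is that the fits spend their effort on the baseline, which cancels.

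[2] Hansotia and Rukstales, *Incremental value modeling*, 2002.

### Revert Label method [3]

- The pair $(T,Y)$ is replaced by the sign $Z=(2T-1)(2Y-1)$, which satisfies $\mathbb E[Z\mid X]=u(X)$. We call $(X,Z)$ a *reverted row*.
- Any classifier or ranker can then be trained on reverted rows. In policy learning this is the binary offset reduction [4].

[3] Jaśkowski and Jaroszewicz, *Uplift modeling for clinical trial data*, 2012.
[4] Beygelzimer and Langford, *The offset tree for learning with partial labels*, 2009.

### Direct Q maximization [5]

- Following [6], Betlei, Diemert and Amini write $Q$ as a weighted sum of two AUCs, with labels reverted in the control arm. They bound its generalization error and optimize logistic, sigmoid or polynomial surrogates.
- Orthogonal learners [7, 8] also aim at the uplift, and treat the baseline as a nuisance.
- These works do not ask whether aiming at the uplift costs computation.

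[5] Betlei, Diemert and Amini, *Data-dependent generalization bounds for the Qini coefficient and its maximization for uplift prediction*, 2019; see also arXiv:2012.09897.
[6] Kuusisto et al., *Support vector machines for differential prediction*, 2014.
[7] Nie and Wager, *Quasi-oracle estimation of heterogeneous treatment effects*, 2021.
[8] Arno et al., *Rank-Learner: orthogonal ranking of treatment effects*, arXiv:2602.03517.

### Lower bounds for halfspaces [9–13]

- This is the work closest to our proofs. A reverted row of a linear trial is a noisy example of the halfspace $(\theta_1-\theta_0)\cdot x>0$. It is also an example from a mixture of two linear classifiers.
- Halfspaces with bounded noise are hard for statistical queries [9], and under subexponential hardness of LWE [10]. Like those papers, we hide a direction using the parallel Gaussian layers of [11].
- **How our setting differs:**
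  - In [9, 10] the noise is designed to suit the proof. Here the two arms dictate it: for the step link, the rate is $0$ where they disagree and $1/2$ elsewhere.
  - The representation-independent lower bounds we know for intersections or mixtures need a growing number of halfspaces [12], or allow only correlational queries [13]. Ours concern a mixture of exactly two. They do not settle the problem of intersections of two halfspaces.

[9] Diakonikolas and Kane, *Near-optimal statistical query hardness of learning halfspaces with Massart noise*, 2022; Nasser and Tiegel, *Optimal SQ lower bounds for learning halfspaces with Massart noise*, 2022.
[10] Diakonikolas, Kane, Manurangsi and Ren, *Cryptographic hardness of learning halfspaces with Massart noise*, 2022.
[11] Diakonikolas, Kane and Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, 2017.
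[12] Tiegel, *Improved hardness results for learning intersections of halfspaces*, 2024; Diakonikolas, Kane and Sun, *SQ lower bounds for learning mixtures of linear classifiers*, 2023.
[13] Feldman, *Evolvability from learning algorithms*, 2008; Diakonikolas, Ma, Ren and Tzamos, *Learning intersections of two margin halfspaces under factorizable distributions*, 2025.

## 3. Proposed contributions

- **Hardness of learning from reverted labels**, for all polynomial-time algorithms, under a lattice assumption (Theorem 1).
- **Unconditional query lower bounds for direct Q maximization** (Theorem 2).

We first describe which methods are covered and give the upper bounds for comparison.

### What a direct method sees

The *twin* of a trial has the same $P_X$ and has outcome probabilities $\tilde p_1=(1+u)/2$ and $\tilde p_0=(1-u)/2$. It has the same uplift, and its baseline is the constant $1/2$.

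A *direct query* is a measurable function $\phi$ of two reverted rows, with values in $[-1,1]$. A valid answer at tolerance $\xi$ is any number within $\xi$ of the expectation of $\phi$ on two independent reverted rows. This is the statistical query model [14], extended to pairs.

Consider a loss $\ell(\alpha,t,y)$ that is differentiable in the prediction $\alpha$. Call it *calibrated for uplift* if each admissible $\alpha$ has a value $\mu(\alpha)\in(-1,1)$ such that $\mathbb E\,\partial_\alpha\ell(\alpha,T,Y)=0$ whenever $p_1-p_0=\mu(\alpha)$. The log-loss on reverted labels is an example.

**Proposition 1.**

*(a) A reverted row and a fair coin yield a row of the twin.*

*(b) Suppose the expectation of a $[-1,1]$-valued function of two full rows depends only on $(P_X,u)$. Then it is the expectation of a direct query.*

*(c) The following depend only on $(P_X,u)$: the area $A(f)$, the gradient of the sigmoid surrogate of [5], and the gradient of any loss calibrated for uplift. Here gradients are population gradients in the model parameters, and per-example gradients are assumed bounded.*

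**Proof.** (a) Draw a new $T$ and set $2Y-1=Z(2T-1)$. Then $P(Y=1\mid X,T=1)=(1+u)/2$ and $P(Y=1\mid X,T=0)=(1-u)/2$.

(b) The expectation is the same on the twin. Apply (a) and average over the two new coins.

(c) For $A(f)$ this is the definition. With the two ranking losses weighted by the outcome variances of their arms, the surrogate objective of [5] is $\mathbb E[W(X,X')\,s(f(X)-f(X'))]$, where
$$W(x,x')=p_1(x)(1-p_1(x'))+(1-p_0(x))\,p_0(x').$$
For the sigmoid, $s-\frac12$ is odd. Also $W(x,x')-W(x',x)=u(x)-u(x')$. Up to a constant, the objective is therefore
$$\tfrac12\mathbb E\big[(u(X)-u(X'))\,\big(s(f(X)-f(X'))-\tfrac12\big)\big].$$

For a calibrated loss, $\mathbb E\,\partial_\alpha\ell$ is affine in $(p_0,p_1)$ and vanishes on the segment $p_1-p_0=\mu(\alpha)$. So it equals $c(\alpha)(p_1-p_0-\mu(\alpha))$ for some $c(\alpha)$. This step is Osband's principle [15]. ∎

[14] Kearns, *Efficient noise-tolerant learning from statistical queries*, 1998.
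[15] Osband, *Providing incentives for better cost forecasting*, 1985.

### Upper bounds

The next proposition uses only standard tools.

**Proposition 2.** *For linear trials of size $b$, a score with $A(f)\ge A^*-\varepsilon$ can be found with probability at least $1-\varepsilon$, from $\mathrm{poly}(d,b,1/\varepsilon)$ rows, in each of these cases:*

*(a) from full rows, for either link, by the Two-Model approach, in time $\mathrm{poly}(d,b,1/\varepsilon)$;*

*(b) from reverted rows, for the step link, in time $(2d/\varepsilon)^{O(d)}\mathrm{poly}(b)$;*

*(c) from reverted rows, for the step link with $u\ge0$ almost surely, in time $\mathrm{poly}(d,b,1/\varepsilon)$.*

**Proof.** By (1), it suffices to estimate $u$ in $L^1(P_X)$.

(a) For the step link, linear programming finds a consistent halfspace in each arm, and the VC bound applies.

For the logistic link, take $n$ rows from one arm. The log-likelihood is concave and $n\sqrt d\,2^b$-Lipschitz. The ellipsoid method, followed by rounding, finds $\hat\theta$ whose log-likelihood is at least that of $\theta_t$ minus $2$. It lies in a fixed grid $\Gamma$ with $\log|\Gamma|=O(d(b+\log nd))$.

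Let $H_\theta$ be the Hellinger distance between the laws of $(X,Y)$ under $\theta$ and $\theta_t$. The square root of the likelihood ratio has mean $(1-H_\theta^2)^n$. Markov's inequality and a union bound give $nH_{\hat\theta}^2\le1+\log(4|\Gamma|/\varepsilon)$ with probability at least $1-\varepsilon/4$. Finally, $\mathbb E|\hat p_t-p_t|\le\sqrt2H_{\hat\theta}$.

(b) Take $n=\mathrm{poly}(d/\varepsilon)$ rows and enumerate the $n^{O(d)}$ pairs of halfspace labelings. Choose the difference $\hat u$ with the least squared error against $Z$. Uniform convergence bounds the excess risk $\mathbb E(\hat u-u)^2$. This is at least $\mathbb E|\hat u-u|$, because $\hat u-u$ is integer-valued.

(c) Move both thresholds slightly, so that no point of the grid changes label or lies on a boundary. Then $u=1$ exactly when the product of the two affine forms is negative. This is a halfspace in the monomials of degree at most two.

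Flip each label $Z=1$ with probability $1/3$. The new label is positive with probability $2/3$ if $u=1$, and $1/3$ if $u=0$. Halfspaces with random classification noise of rate $1/3$ are learnable in polynomial time under any distribution [16]. ∎

[16] Blum, Frieze, Kannan and Vempala, *A polynomial-time algorithm for learning noisy linear threshold functions*, 1998.

### Hardness of learning from reverted labels

For a unit vector $w\in\mathbb R^m$, let $\mathcal H_w$ be the law on $\mathbb R^m$ with density proportional to
$$e^{-\pi\|y\|^2}\sum_{k\in\mathbb Z}e^{-\pi(k-\gamma\, w\cdot y)^2/\beta^2}.$$

**Assumption (homogeneous continuous LWE).** *Let $\gamma=2\sqrt m$ and $\beta=m^{-C}$, for any constant $C>0$. Let $w$ be uniform on the sphere and common to all samples. No randomized polynomial-time algorithm distinguishes samples of $\mathcal H_w$ from samples of $\mathcal N(0,I/2\pi)$ with advantage $1/\mathrm{poly}(m)$ for all large $m$.*

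Bruna, Regev, Song and Tang [17] prove that such a distinguisher would give polynomial-time quantum algorithms approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. As usual, real samples are read to polynomially many bits, which causes exponentially small error.

**Theorem 1.** *Suppose the Assumption holds. Fix either link and constants $c>0$ and $\eta\in(0,1]$. No randomized $\mathrm{poly}(d)$-time algorithm has the following property for all large $d$: given reverted rows from any linear trial of size $d$ with $A^*\ge d^{-\eta}$, it outputs a circuit $f$ with*
$$P\big(Q(f)\ge d^{-c}\big)\ge d^{-c}.$$

On the same trials, Proposition 2(a) gives $Q\ge1-1/d$ in polynomial time.

In the hard trial, the two arms have nearly parallel boundaries and disagree on a thin double wedge. A noticeable part of the population sits next to its apex. The reduction writes a random label into each point by a tiny shift. The shift decides the outcomes near the apex, and a random mixing step erases its trace everywhere else.

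**Proof.** Suppose such a learner exists. Set
$$d=\lceil(25m)^{1/\eta}\rceil,\qquad \tau=m^{-r},\qquad\beta=\tau^2/m^2,$$
where the constant $r\ge3$ is chosen in Step 4. Throughout, $m$ is large. Covariates are $2\times m$ matrices, padded with zeros to dimension $d$.

*Step 1: the simulator.* Let $V$ be the $2\times m$ matrix whose rows are two fresh input samples. Independently, draw a fair sign $B$ and a $2\times2$ matrix $M=I+U$, where $U$ has independent entries uniform on $[-\frac14,\frac14]$. The singular values of $M$ lie in $[\frac12,\frac32]$.

Let $D$ be the $2\times m$ matrix with a one in position $(2,1)$ and zeros elsewhere. The simulator outputs
$$(X,Z)=(MV+B\tau D,\ B), \tag{3}$$
with $X$ rounded to multiples of $2^{-m}$.

Suppose the input is Gaussian. Given $M$, the shift changes the Gaussian law of $MV$ by $O(\tau)$ in total variation. So (3) is within $O(\tau)$ of a law in which $Z$ is a fair sign independent of $X$.

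Suppose the input is $\mathcal H_w$. Completing the square gives
$$\sigma:=Vw=hK+\zeta,\qquad h=\frac{\gamma}{\gamma^2+\beta^2}.$$
The two coordinates of $K$ are independent integers with weights proportional to $e^{-\pi k^2/(\gamma^2+\beta^2)}$. Those of $\zeta$ are independent centered Gaussians of variance $\beta^2/(2\pi(\gamma^2+\beta^2))$. In an orthonormal basis of $w^\perp$, the remaining part $V_\perp$ of $V$ has $m-1$ independent $\mathcal N(0,I_2/2\pi)$ columns. The variables $K,\zeta,V_\perp$ are independent.

With probability at least $1/2$ we have $|w_1|\ge1/m$. Fix such a $w$. Since $\mathcal H_w=\mathcal H_{-w}$, we may take $w_1\ge1/m$.

*Step 2: away from the apex, the shift leaves almost no trace.* We claim that, conditionally on any $\sigma$ with $\|\sigma\|\ge h/2$ and on $B$,
$$d_{TV}(MV+B\tau D,\ MV)=O(m\tau). \tag{4}$$
Put $\Delta=B\tau w_1\,e_2\sigma^\top/\|\sigma\|^2$. Then $\Delta\sigma=B\tau Dw$ and $\|\Delta\|_F\le2\tau/h=O(\sqrt m\,\tau)$.

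Split each matrix into its parts along $w$ and $w^\perp$. The two matrices in (4) become the first and last of
$$\big((M+\Delta)\sigma,\ MV_\perp+B\tau D_\perp\big),\qquad\big((M+\Delta)\sigma,\ (M+\Delta)V_\perp\big),\qquad\big(M\sigma,\ MV_\perp\big).$$

Given $M$, the first two share their first component, and their second components are Gaussian. The means differ by at most $\tau$. The column covariances differ by $O(\|\Delta\|_F)$ and have eigenvalues between positive constants. The Kullback–Leibler divergence is therefore $O(\tau^2+m\|\Delta\|_F^2)$, and Pinsker's inequality gives distance $O(m\tau)$.

The last two are the same function of $(M+\Delta,V_\perp)$ and of $(M,V_\perp)$. Their distance is at most $d_{TV}(M+\Delta,M)\le2\sum_{i,j}|\Delta_{ij}|=O(\sqrt m\,\tau)$. This proves (4).

*Step 3: the simulator imitates a linear trial.* Let $\mathcal G$ be the event that all of the following hold:

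- $\|\zeta\|_\infty\le\beta$;
- $\|V\|_F\le m$;
- $K=0$, or $|(M\sigma)_1|>3\tau\|\sigma\|$.

The first two fail with probability $e^{-\Omega(m)}$. Given $\sigma\neq0$, the variable $(M\sigma)_1$ has density at most $2\sqrt2/\|\sigma\|$, so the third fails with probability at most $17\tau$. The sign $B$ is independent of $\mathcal G$.

Define a trial with the step link. Its covariate is
$$X^*=MV+B\tau D\,\mathbb 1\{K=0\},\quad\text{conditioned on }\mathcal G,$$
and its arms are given by
$$\theta_1\cdot x=(xw)_1+\tau(xw)_2,\qquad\theta_0\cdot x=(xw)_1-\tau(xw)_2 .$$
There are two cases.

- If $K=0$, then $X^*w=M\zeta+B\tau w_1e_2$ with $\|M\zeta\|\le3\beta$. So $\theta_1\cdot X^*$ and $-\theta_0\cdot X^*$ are both within $6\beta$ of $B\tau^2w_1$, and both have sign $B$. Hence $u=B$, and the reverted label equals $B$ whatever $T$ is.
- If $K\ne0$, then $\|\sigma\|\ge h/2$. Also $|(X^*w)_1|>3\tau\|\sigma\|$, while $\tau|(X^*w)_2|\le\frac32\tau\|\sigma\|$. So the arms agree and $u=0$. The outcome does not depend on $T$, so the reverted label is a fair sign independent of $X^*$.

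In both cases $|\theta_t\cdot X^*|\ge\tau^2/(2m)$. After rounding $X^*$ to multiples of $2^{-m}$, the signs are unchanged and the margin is at least $\tau^2/(4m)$. The rounded trial has size $d$.

By the two cases, a reverted row of this trial has the law of $(X^*,B)$. By (4) and the bound on $P(\mathcal G^c)$, this law is within $O(m\tau)$ of (3).

Next, $P(K=0)\ge(1+\sqrt{\gamma^2+\beta^2})^{-2}\ge1/(5m)$, so $P(K=0\mid\mathcal G)\ge1/(6m)$. By (2), $A^*\ge1/(24m)$.

For the logistic link, multiply both $\theta_t$ by $4m^2/\tau^2$. Each $p_t$ is then within $e^{-m}$ of its step version on the support. The law of a row and the value of $A^*$ each change by at most $e^{-m}$.

So for either link, (3) is within $O(m\tau)$ of a reverted row of a linear trial of size $d$ with $A^*\ge1/(25m)\ge d^{-\eta}$.

*Step 4: the distinguisher.* Put $\varepsilon=d^{-c-\eta}$. Run the learner on simulated rows, enforcing its time bound, and call its output $f$. A malformed output is replaced by a constant. Average
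$$\tfrac14(Z-Z')\operatorname{sgn}(f(X)-f(X')) \tag{5}$$
over $\lceil2m/\varepsilon^2\rceil$ fresh pairs, and accept if the average exceeds $\varepsilon/2$. By Hoeffding's inequality, the average differs from its mean by less than $\varepsilon/2$, except with probability $2e^{-m}$.

The total number $n$ of rows is bounded by a polynomial in $m$ that does not depend on $r$. Choose $r$ so that $nm\tau=o(d^{-c})$. Replacing all simulated rows by the nearby laws of Steps 1 and 3 then changes the acceptance probability by $o(d^{-c})$.

If $Z$ is independent of $X$, the mean of (5) is zero. So Gaussian input is accepted with probability $o(d^{-c})$.

On the trial of Step 3, the mean of (5) is $A(f)$, which is at least $\varepsilon$ with probability at least $d^{-c}$. So, averaging over $w$, input from $\mathcal H_w$ is accepted with probability at least $(\frac12-o(1))d^{-c}$. This contradicts the Assumption. ∎

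**Corollary 1.** *Under the Assumption, no polynomial-time algorithm given full rows $(X,T,Y)$ attains the guarantee of Theorem 1 on the twins of all those trials.*

**Proof.** By Proposition 1(a), it could be run from reverted rows. A trial and its twin have the same $Q$. ∎

**Application.** The linear trials and their twins have identical covariate laws and uplift functions, yet the first family is easy and the second is hard. So, under the Assumption, no polynomial-time method has such a guarantee for these uplift functions under every baseline. This includes Q maximization with any surrogate and any model class. Knowing the nuisances of the R-learner [7] does not help, since in a twin both equal $1/2$.

[17] Bruna, Regev, Song and Tang, *Continuous LWE*, STOC 2021, arXiv:2005.09595.

### Query lower bounds for Q maximization

Consider randomized algorithms with unlimited computation that see the trial only through direct queries. Call a family of trials *$R$-hard* if the following holds. For every such algorithm making at most $R$ queries of tolerance $1/R$, some trial in the family and some valid answers give
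$$P\big(Q(f)>1/R\big)\le1/R .$$

**Theorem 2.** *There is a constant $c>0$ such that, for all large $d$:*

*(a) the step-link linear trials with $A^*\ge d^{-3}$ are $d^{\,cd}$-hard;*

*(b) a family of step-link linear trials with $P(u=1)$ and $P(u=-1)$ both $\frac12-o(1)$, and hence $A^*=\frac14-o(1)$, is $d^{\,c\log d/(\log\log d)^3}$-hard.*

The exponent in (a) has the same order as that of the exhaustive search in Proposition 2(b). In (b), the optimal Qini area is asymptotically as large as it can be.

**Proof.** Both parts use one construction, with the following parameters and $m$ large.

| | $\delta$ | $h$ | $\tau$ | unit vector $a$ |
|---|---|---|---|---|
| (a) | $1/m$ | $m^{-5/4}$ | $m^{-m/30}$ | $(-\sqrt2,1)/\sqrt3$ |
| (b) | $1/2$ | $m^{-1/2}$ | $e^{-m/100}$ | $(0,1)$ |

In both cases $e^{-\delta/h^2}\le\tau$.

*Step 1: the family.* Let $\mathcal W\subset\mathbb R^m$ be a maximal set of unit vectors with $|w\cdot w'|\le1-\delta$ for distinct $w,w'$. A uniform unit vector satisfies $P(|w_1|>t)\le(1-t^2)^{(m-1)/2}$. By maximality,
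$$|\mathcal W|\ge(2\delta-\delta^2)^{-(m-1)/2}\ge\tau^{-13}.$$

For $k\in\mathbb Z^2$, let $C_k^\pm$ be the axis-parallel square of side $\tau^3$ centered at $hk\pm\tau a$. These cells are disjoint. Let $\psi$ equal $h^2/(2\tau^6)$ on their union and zero elsewhere. Then $\psi$ is $h\mathbb Z^2$-periodic with mean one. Call $k$ *near* if $\|hk\|\le m$.

Let $P_0$ be the law in which $X$ is a standard Gaussian $2\times m$ matrix and $Z$ is an independent fair sign. For $w\in\mathcal W$, let $P_w$ have density
$$L_w(x,z)=\psi(xw)\,\big(1+z\,v(xw)\big)/\nu$$
with respect to $P_0$. Here $\nu=\mathbb E\psi(G)$ for $G\sim\mathcal N(0,I_2)$. This is the law of a reverted row with uplift $v(xw)$.

The function $v:\mathbb R^2\to[-1,1]$ is chosen in Steps 4 and 5. Until then we use only this property:

$(\ast)$ For every near $k$, the function $v$ is constant on $C_k^+$ and takes the opposite value on $C_k^-$.

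*Step 2: the laws are nearly uncorrelated.* Take distinct $w,w'\in\mathcal W$ and put $\rho=w\cdot w'$. Under $P_0$, the vectors $G=Xw$ and $G'=Xw'$ are $\rho$-correlated standard Gaussians. With $\chi=\psi v$, the inner product in $L^2(P_0)$ satisfies
$$\nu^2\langle L_w,L_{w'}\rangle=\mathbb E\,\psi(G)\psi(G')+\mathbb E\,\chi(G)\chi(G').$$

The Fourier coefficients of $\psi$ satisfy $|c_j|\le c_0=1$. Parseval's identity, applied to the periodized Gaussian density, gives
$$\mathbb E\,\psi(G)\psi(G')=\sum_{j,j'\in\mathbb Z^2}c_jc_{j'}\exp\Big(-\frac{2\pi^2}{h^2}\big(\|j\|^2+\|j'\|^2+2\rho\, j\cdot j'\big)\Big).$$
The quadratic form is at least $\delta(\|j\|^2+\|j'\|^2)$. So the sum is $1+O(e^{-\delta/h^2})=1+O(\tau)$. In the same way, $\nu=1+O(\tau)$.

In the second term, cells that are not near contribute at most $2\tau^{-12}e^{-(m-1)^2/2}\le\tau$.

There are at most $9m^2/h^2$ near indices, and $\psi$ has Lebesgue integral $h^2/2$ on each cell. The joint density $\varphi$ of $(G,G')$ satisfies $\|\nabla\varphi\|\le\delta^{-3/2}$. The cell $C_k^+$ is the translate of $C_k^-$ by $2\tau a$, so $(\ast)$ gives, for every $s'$,
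$$\Big|\int_{\text{near cells}}\chi(s)\,\varphi(s,s')\,ds\Big|\le9m^2\tau\delta^{-3/2}.$$
Integrating against $|\chi(s')|$ over the near cells bounds their contribution by $81m^4\tau\delta^{-3/2}$.

Since $\tau$ is exponentially small, we obtain
$$|\langle L_w,L_{w'}\rangle-1|\le\sqrt\tau,\qquad\langle L_w,L_w\rangle\le\|L_w\|_\infty\le\tau^{-6}. \tag{6}$$

*Step 3: queries reveal almost nothing.* We follow the correlation argument of [18]. Let $F_w=L_w\otimes L_w-1$, so that $\langle F_w,F_{w'}\rangle=\langle L_w,L_{w'}\rangle^2-1$. By (6), the Gram matrix of the $F_w$ has norm at most $\tau^{-12}+3|\mathcal W|\sqrt\tau$. Hence every direct query $\phi$ satisfies
$$\frac1{|\mathcal W|}\sum_{w\in\mathcal W}(\mathbb E_w\phi-\mathbb E_0\phi)^2=\frac1{|\mathcal W|}\sum_{w\in\mathcal W}\langle\phi,F_w\rangle^2\le4\sqrt\tau .$$
Put $\xi=\tau^{1/8}$. Then $|\mathbb E_w\phi-\mathbb E_0\phi|\le\xi$ for all but a fraction $4\xi^2$ of the $w$.

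Let the oracle answer $\mathbb E_0\phi$ whenever this is valid, and the true value otherwise. Take an algorithm with at most $1/\xi$ queries of tolerance at least $\xi$, and fix its randomness. The run in which every answer is $\mathbb E_0\phi$ does not depend on $w$. Let $f$ be its output, and count (5) as one more query. Its mean is $0$ under $P_0$ and $A(f)$ under $P_w$.

By a union bound, for all but a fraction $8\xi$ of the $w$, the actual run is this run and $A(f)\le\xi$. Averaging over the algorithm's randomness, some $w$ satisfies
$$P\big(A(f)>\xi\big)\le8\xi. \tag{7}$$

*Step 4: part (a).* Take $m=\lfloor d/2\rfloor$ and $a^\perp=(1,\sqrt2)/\sqrt3$. With $s=xw$, define the arms by
$$\theta_1\cdot x=(a^\perp+\tau a)\cdot s,\qquad\theta_0\cdot x=(a^\perp-\tau a)\cdot s,$$
and let $v(s)$ be the resulting uplift. On $C_0^\pm$ the two forms are $\pm\tau^2+O(\tau^3)$ and $\mp\tau^2+O(\tau^3)$, so $v=\pm1$.

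For near $k\ne0$, the inequality $|k_1^2-2k_2^2|\ge1$ gives
$$|a^\perp\cdot hk|\ge\frac{h}{3\|k\|}\ge\frac{h^2}{3m}.$$
On $C_k^\pm$ both forms are within $O(m\tau)$ of $a^\perp\cdot hk$. They therefore have the same sign, and $v=0$. Thus $(\ast)$ holds.

Each of the cells $C_0^\pm$ has probability $(1+o(1))h^2/4\pi$, so (2) gives $A^*\ge d^{-3}$. Since $\xi=m^{-m/240}$, part (a) follows from (7).

*Step 5: part (b).* Let $J=\lceil\sqrt{m\log m}\,\rceil$ and
$$q(t)=-\prod_{|j|\le J}(t-jh)(t-jh-2\tau).$$
This polynomial is positive exactly on the intervals $(jh,jh+2\tau)$ with $|j|\le J$. Set $p_1=\mathbb 1\{q(s_2)>0\}$ and $p_0=\mathbb 1\{q(-s_2)>0\}$. Then $v=\pm1$ on $C_k^\pm$ if $|k_2|\le J$, and $v=0$ on all other cells. Thus $(\ast)$ holds.

For either sign, the total probability of the cells $C_k^\pm$ with $\|k\|_\infty\le J$ is $\frac12+o(1)$ times a Riemann sum for the Gaussian mass of $[-Jh,Jh]^2$. Since $h\to0$ and $Jh\to\infty$, both $P(u=1)$ and $P(u=-1)$ tend to $\frac12$.

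Take as covariates all monomials of degree at most $4J+2$ in the second row of $X$. Both arms are halfspaces in these covariates, and any query on them is a query on $X$.

Given $d$, choose the largest $m$ with $(m+1)^{4J+2}\le d$, and pad with zeros. Then $\log d=\Theta(\sqrt m\log^{3/2}m)$, so $m=\Theta(\log^2d/(\log\log d)^3)$. Since $\xi=e^{-m/800}$, part (b) follows from (7). ∎

The covariates in Theorem 2 are real. Truncating them to $\mathrm{poly}(d)$ bits changes an outcome only with probability $O(\tau)$. So the Two-Model approach still solves these trials in polynomial time.

[18] Feldman, Grigorescu, Reyzin, Vempala and Xiao, *Statistical algorithms and a lower bound for detecting planted cliques*, 2017.

## 4. Conclusion

- The baseline cancels from the Qini coefficient, but an efficient learner may still need it. Under continuous LWE, reverting the labels of a linear trial lowers the polynomial-time guarantee from $Q=1-o(1)$ to below every inverse polynomial.
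- Unconditionally, methods limited to direct queries need $d^{\Omega(d)}$ queries or precision $d^{-\Omega(d)}$ on some trials with halfspace arms.
- For halfspace arms, the hardness in Theorem 1 disappears if treatment harms no one (Proposition 2(c)).
- **Scope.** The covariate laws are worst-case. In Theorem 1 the margin is inverse-polynomial, with an exponent that depends on the learner. Theorem 2 uses superpolynomially small margins and does not cover algorithms that read individual rows. The logistic and polynomial surrogates of [5] depend on the baseline, so only Corollary 1 applies to them.
- **Future work.** We leave open whether Theorem 1 holds with $A^*$ bounded below by a constant, and whether near-optimal $Q$ is hard to reach at one fixed polynomial margin.
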